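\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\OF}{\mathrm{OF}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{Modulo Sampling with Known Random Jitter: Capacity in Polynomial Time from Rest, LWE-Hardness from a Cold Start}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A modulo converter avoids clipping by folding its input. Known unfolding methods trade computation against oversampling. This paper studies when that trade-off is unavoidable, for i.i.d.\ noise and for i.i.d.\ uniform clock jitter of any fixed positive width, with the sampling instants known to the decoder. Let $\rho\to\infty$ be the amplitude expansion, $\OF$ the oversampling factor, and $I$ the relative entropy of the wrapped noise with respect to the uniform law, with $0<I<\infty$. Suppose the record begins with $O(\OF^2\log\OF)$ sampling periods during which the signal does not fold. Then a polynomial-time decoder recovers every such bandlimited input, up to a constant, at $\OF=(1+\epsilon)\log\rho/I$, for any fixed $\epsilon>0$ and over as many as $\exp(\OF^{1/6})$ periods. Over $\OF^3$ or more periods, no decoder improves the constant $1/I$. Without the fold-free lead-in, and under Gaussian noise, we prove that unfolding a single tone is at least as hard as Learning With Errors (LWE). If LWE takes exponential time, decoders whose record length and running time are polynomial in $\OF$ need $\OF\ge\rho^{c/\log\log\rho}$, although exhaustive search needs only polylogarithmic oversampling.
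\end{abstract}

\begin{IEEEkeywords}
Modulo sampling, unlimited sampling, timing jitter, channel capacity, sequential decoding, impulsive noise, Learning With Errors.
\end{IEEEkeywords}

\section{Introduction}

An analog-to-digital converter (ADC) loses whatever part of a signal lies outside its input range. A modulo ADC prevents this loss by applying
\[
\mathcal M_\lambda(x)=x-2\lambda\left\lfloor\frac{x+\lambda}{2\lambda}\right\rfloor
\]
before digitization, and leaves a decoder to undo the folds~\cite{BKR}. For an input $g$ of bandwidth $B$ sampled at rate $f_s$, the benefit and the price are
\[
\rho=\|g\|_\infty/\lambda,\qquad \OF=f_s/(2B).
\]

Yan, Li, Gan, Liu and Li~\cite{Yan} observe that the available decoders need either heavy computation or a high rate. They show that differences of order $N$ succeed when $\OF>\pi(\rho/(1-2^N\rho_\eta))^{1/N}$, where $\rho_\eta<2^{-N}$ is the peak noise divided by $\lambda$, and they extend the case $N=2$ to jittered clocks. They set linear prediction aside because it must be initialized with unfolded samples, and they leave impulsive noise as an open difficulty.

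Two questions follow. How low can the rate of an efficient decoder be? Is the need for initialization a defect of one method, or a feature of the problem? We answer the first for initialized decoders, and the second under a standard hardness assumption. Throughout, the noise is i.i.d., the jitter is i.i.d.\ uniform of fixed positive width, the sampling instants are known, and the results are asymptotic.

\begin{itemize}
\item \textbf{Capacity in polynomial time.} Let $I$ be the capacity of the modulo noise channel. After a fold-free lead-in, a polynomial-time decoder handles $\rho=e^{R\cdot\OF}$ for every fixed $R<I$, over up to $\exp(\OF^{1/6})$ sampling periods (Theorem~\ref{thm:main}). No decoder handles $R>I$ over $\OF^3$ or more periods (Theorem~\ref{thm:converse}). The result covers Gaussian noise of any variance, dithered one-bit quantization, and independent uniform outliers at any rate below one.

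\item \textbf{Hardness of a cold start.} Without the lead-in, and under Gaussian noise, a decoder for a single tone solves LWE in dimension of order $\log\rho/\log\log\rho$ (Theorem~\ref{thm:hard}).

\item \textbf{A gap between computation and information.} Exhaustive search achieves a cold start at polylogarithmic $\OF$. If LWE takes exponential time, then under Gaussian noise a cold start with time and record length polynomial in $\OF$ requires $\OF\ge\rho^{c/\log\log\rho}$ (Corollary~\ref{cor:gap}).
\end{itemize}

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:rest} develops the decoder, Section~\ref{sec:cold} treats the cold start, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\textbf{Notations:} Logarithms are natural, and $\ee(x)=e^{2\pi ix}$. Positive constants $C,c$ may change from line to line. They depend only on the fixed noise law, jitter width and rate $R$. Lebesgue measure is written $\operatorname{meas}$. The \emph{cell} of an integer $k$ is $[k-\frac12,k+\frac12]$, and a \emph{run} is a set of consecutive integers.

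\section{Literature Review}\label{sec:lit}

Bhandari, Krahmer and Raskar~\cite{BKR} introduced difference-based recovery. At a fixed noise level, their sufficient rate and the improved rate of~\cite{Yan} are powers of $\rho$. Other methods exploit sparsity of the fold sequence~\cite{Guo,Shah}, and are compared experimentally in~\cite{Yan}. Romero and Shafkulovska~\cite{RS} proved $\ell^2$-stability on bounded-energy classes for separated sampling sets above the Nyquist density. They interpret stability as a shortest-vector problem. Their theorem concerns the existence of a Lipschitz inverse, rather than its cost.

The closest efficient decoders use linear prediction from previously unfolded samples. Ordentlich \emph{et al.}~\cite{Ord} analyzed them for Gaussian processes, and Romanov and Ordentlich~\cite{RO} proved noiseless recovery at every rate above Nyquist. These decoders commit to one fold count per sample. Under Gaussian noise of fixed variance, each commitment has an error probability bounded away from zero, and errors are fed back into the predictor.

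The threshold $\log\rho/I$ is the value suggested by comparing the entropy of bandlimited functions~\cite{KT} with the capacity of the modulo channel~\cite{FTC}. Boufounos~\cite{Bouf} showed that periodic quantization of random projections acts as a random code. Our decoder borrows delayed decisions from sequential decoding~\cite{Fano} and from the tracking of unstable processes over noisy channels~\cite{SM}. Its filter is a smoothed form of the outer function in Szeg\H{o}'s prediction theory. The new difficulty is that the code cannot be designed: jitter is its only source of randomness, and wrong candidates can stay close to the signal for long stretches.

LWE is due to Regev~\cite{Regev}. Brakerski \emph{et al.}~\cite{BLPRS} showed that its dimension can be traded for modulus, down to a one-dimensional problem akin to the hidden number problem~\cite{BV}. The first half of our reduction is a version of their idea. Related hardness is known for learning a periodic function of a high-dimensional Gaussian projection~\cite{SZB}. We know of no earlier hardness result for unfolding a scalar bandlimited signal.

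\section{Recovery from Rest: Capacity in Polynomial Time}\label{sec:rest}

\subsection{Problem Statement}

Rescale so that $2\lambda=1$ and $f_s=1$, and write $M=\OF$. Let $\mathcal B(M,\rho)$ be the set of real functions with spectrum in $[-\pi/M,\pi/M]$ and $\|g\|_\infty\le\rho/2$. Fix $\nu\in(0,\frac12]$ and a law $P$ on $\R/\Z$. As in~\cite[Theorem~2]{Yan}, the measurements are
\begin{equation}\label{eq:model}
t_k=k+\mu_k,\qquad y_k=g(t_k)+\eta_k \pmod 1 .
\end{equation}
Here the $\mu_k$ are uniform on $[-\nu,\nu]$, the $\eta_k$ have law $P$, and all are independent. The decoder receives $(t_k,y_k)$ for
\[
-\Lambda\le k\le K+\Lambda,\qquad \Lambda=4\lceil M^2\log M\rceil,
\]
and must estimate $g$ on $[0,K]$ up to an additive constant.

We say that $g$ \emph{starts from rest} if $|g|\le\frac12$ on $[-\Lambda,0]$. Every finite-energy bandlimited signal has such a fold-free interval. The assumption is that the record begins in one.

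Let $I\in[0,\infty]$ be the relative entropy of $P$ with respect to the uniform law. Thus $I=\int_0^1p\log p$ if $P$ has density $p$, and $I=\infty$ otherwise. We assume $I>0$, and let $j_0$ be the least positive integer with $\E\,\ee(j_0\eta_0)\ne0$.

Running times refer to inputs and arithmetic with polynomially many bits. The comparisons made by our algorithms all have slack, so we suppress rounding.

\subsection{Counting the Continuations of a Known Past}\label{sec:count}

Fix $0<R<R_1<I_1<I$. Choose $\gamma\in(0,1)$ with
\begin{equation}\label{eq:gamma}
(1+\gamma)(1+2\gamma)R-2\log(1-\gamma/2)\le R_1,
\end{equation}
and put $\omega_1=(1+\gamma)\pi/M$. In this subsection and the next, $M$ is large, $\rho\le e^{RM}$ and $1\le K\le\exp(M^{1/6})$, except in Theorem~\ref{thm:converse} and Proposition~\ref{prop:fine}, which have their own hypotheses.

Call a real finite sum $\sum_\omega c_\omega e^{i\omega t}$ \emph{admissible} if all its frequencies satisfy $|\omega|\le\omega_1$ and $\sum|c_\omega|\le e^{(1+\gamma/2)RM}$. This property is invariant under translation.

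Put $X=K+2\Lambda+1$. Let $\mathcal G$ be the polytope of real $2X$-periodic trigonometric polynomials with frequencies in $[-\omega_1,\omega_1]$ whose sine and cosine coefficients are at most $e^{RM}$ in modulus. Since $X=e^{o(M)}$, elements of $\mathcal G$ and their differences are admissible.

\begin{lemma}[Finite Model]\label{lem:model}
For each $g\in\mathcal B(M,\rho)$ there is $G\in\mathcal G$ with $G'\in\mathcal G$ and $|G(t)-g(t)|\le e^{-M}$ for $|t|\le K+\Lambda+1$.
\end{lemma}
\begin{IEEEproof}
The kernel
\begin{equation}\label{eq:kernel}
\varphi(t)=\Big(\frac{\sin\beta t}{\beta t}\Big)^{2\lceil M\rceil},\qquad
\beta=\frac{\gamma\pi}{2M\lceil M\rceil},
\end{equation}
has spectrum in $[-\gamma\pi/M,\gamma\pi/M]$, and $\int\varphi\ge1$. Put $w=\mathbf 1_{[-X,X]}*\varphi/\int\varphi$ and $G(t)=\sum_{m\in\Z}(gw)(t+2mX)$. By Poisson summation, $G$ is a trigonometric polynomial with the required frequencies. The translates of $w$ are nonnegative and sum to one. Hence $|G|\le\rho/2$, which gives $G,G'\in\mathcal G$, and also $|G-g|\le\rho(1-w)$. In the stated range, $1-w\le2\Lambda(\beta\Lambda)^{-2\lceil M\rceil}$. This suffices because $\beta\Lambda\ge c\log M$.
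\end{IEEEproof}

\begin{lemma}[Growth]\label{lem:growth}
Let $v$ be admissible, $b\ge1$ and $|z|\le M^2$.
\begin{enumerate}
\item If $|v|\le b$ on $[-M^2,0]$, then $|v(z)|\le be^{C\sqrt{|z|}}$.
\item If $|v|\le b$ on $[-M^2,M^2]$, then $|v(z)|\le be^{C|z|/M}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have $|v|\le e^{CM}$ on the disc of radius $M^2$. In a unit half-disc, the harmonic measure of the arc at $w$ is at most $\frac4\pi\arctan|w|\le\frac4\pi|w|$. Apply the two-constants theorem, with $w=\sqrt z/M$ for the first claim and $w=z/M^2$ for the second.
\end{IEEEproof}

The next filter takes the place of the difference operator. It suppresses the signal band and has gain at most one at every frequency.

\begin{lemma}[Causal Filter]\label{lem:filter}
There is a series $F(z)=\sum_{j\ge0}F_jz^j$ with real coefficients such that $|F|\le1$ on the unit circle and
\begin{gather*}
F_0\ge e^{-R_1},\quad \sum_j|F_j|\le C,\quad \sum_{j>\Lambda/4}|F_j|\le e^{-2RM},\\
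|F(e^{i\omega})|\le e^{-(1+\gamma)RM}\quad\text{for }|\omega|\le\omega_1 .
\end{gather*}
\end{lemma}
\begin{IEEEproof}
Fix an even Schwartz function $\chi\ge0$ with $\chi\ge1$ on $[-(1+\gamma)\pi,(1+\gamma)\pi]$, such that $\hat\chi(x)=\frac1{2\pi}\int\chi(\xi)e^{-i\xi x}d\xi$ has compact support and $\hat\chi(0)\le1+2\gamma$. To obtain one, convolve a slightly taller and wider rectangle with a sufficiently concentrated nonnegative bandlimited Schwartz kernel. Set
\begin{align*}
Q(z)&=(1+\gamma)R\Big(\hat\chi(0)+2\sum_{j\ge1}\hat\chi(j/M)z^j\Big),\\
F(z)&=\Big(\frac{(1-\gamma/2)(1-z)}{1-(1-\gamma)z}\Big)^2e^{-Q(z)} .
\end{align*}
Poisson summation gives
\[
\operatorname{Re}Q(e^{i\omega})=(1+\gamma)RM\sum_m\chi\big(M(\omega+2\pi m)\big).
\]
The rational factor has modulus at most one on the circle. This proves both bounds on $|F|$, and \eqref{eq:gamma} gives the bound on $F_0$.

The sequence $j\hat\chi(j/M)\mathbf 1_{j\ge0}$ has one second difference of size $O(1)$, at the origin, and $O(M)$ others of size $O(1/M)$. Therefore $|1-z|^2|Q'(z)|\le C$ on the circle, and so $|F'|\le C$ there. Parseval's identity and Cauchy--Schwarz give $\sum|F_j|\le C$.

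Finally, $|Q|\le CM$ on $|z|=1+1/M$. Hence $|F_j|\le e^{CM}(1+1/M)^{-j}$, which gives the tail bound.
\end{IEEEproof}

Let $\ell\le M$ be a large even integer and $\kappa\in(0,1)$ a constant. Define
\[
a=e^{\kappa\sqrt\ell},\qquad d=\lceil C_0\sqrt\ell\rceil ,
\]
where $C_0$ is a large constant independent of $\kappa$. Let $V$ be the space of real polynomials of degree less than $d$, identified with their vectors of values at $0,\dots,\ell$. Let $\mathbf F=(F_{k-j})_{0\le k,j\le\ell}$ be the lower triangular Toeplitz matrix of the filter, so that $\|\mathbf F\|\le1$. Put
\[
\mathcal U=\{u\in V:\|\mathbf Fu\|_2\le a\ell\}.
\]

\begin{lemma}[Continuations]\label{lem:count}
\leavevmode
\begin{enumerate}
\item If $v$ is admissible and $|v|\le3a$ on $[-\Lambda/4,0]$, then some $u_0\in\mathcal U$ has $|v-u_0|\le e^{-\sqrt\ell}$ on $[0,\ell]$.
\item For $E\subset\{0,\dots,\ell\}$, the set of $u\in3\mathcal U$ with $|u(k)|\le\ell$ at all $k\in\{0,\dots,\ell\}\setminus E$ is covered by at most
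\begin{equation}\label{eq:cover}
e^{R_1|E|}(4a\ell^5)^d
\end{equation}
sets of diameter at most $\ell^{-2}$ in the supremum norm on $[0,\ell]$.
\item An $\ell^{-2}$-net $\mathcal N\subset2\mathcal U$ for $\mathcal U$ in this norm can be listed in time $e^{O(\ell)}M^{O(1)}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Let $u_0\in V$ be the Taylor polynomial of $v$ at $0$. Lemma~\ref{lem:growth} and Cauchy's estimate on $|z|=e\ell$ bound the remainder by $6ae^{C\sqrt\ell-d}$. This is at most $e^{-\sqrt\ell}$ if $C_0$ is large.

For $0\le k\le\ell$, Lemma~\ref{lem:filter} and admissibility give $|\sum_{j\ge0}F_jv(k-j)|\le1$. The terms with $k<j\le\Lambda/4$ contribute at most $Ca$, and those with $j>\Lambda/4$ at most $1$. Every entry of $\mathbf Fu_0$ is therefore at most $Ca$ in modulus, so $u_0\in\mathcal U$.

2) Let $\mathbf F_E$ agree with $\mathbf F$ on $E\times E$ and with the identity matrix elsewhere. Then $\|\mathbf F_E\|\le1$, and triangularity gives $\det\mathbf F_E\ge e^{-R_1|E|}$. Each $u$ in question satisfies
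\[
\|\mathbf F_Eu\|_2\le3a\ell+2\ell\sqrt{\ell+1}\le a\ell^2 .
\]
Let $\varsigma_1,\dots,\varsigma_d\le1$ be the singular values of $\mathbf F_E$ restricted to $V$. By interlacing, their product is at least that of the $d$ smallest singular values of $\mathbf F_E$, and hence at least $\det\mathbf F_E$.

In the basis of right singular vectors, the $i$th coordinate of $u$ is at most $a\ell^2/\varsigma_i$ in modulus. Cubes of side $\ell^{-3}$ cover this box, and their number is at most \eqref{eq:cover}. By (A2) of Appendix~\ref{app:tools}, each cube has diameter at most $C\sqrt d\,\ell^{-3}\le\ell^{-2}$ on $[0,\ell]$.

3) Take $E=\{0,\dots,\ell\}$ and keep the cube centers that lie in $2\mathcal U$. They include the center of every cube that meets $\mathcal U$.
\end{IEEEproof}

Thus a wrong continuation has at most about $R_1$ nats of freedom for each sample at which its slope is badly wrong. We show next that jitter makes each such sample cost it $I_1>R_1$ nats.

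\subsection{Look-Ahead Recovery Algorithm}

By (A4), there is a Lipschitz function $\psi$ on $\R/\Z$ with
\begin{equation}\label{eq:score}
\int_0^1e^{\psi}\le1,\qquad \E\,\psi(\eta_0)>I_1 .
\end{equation}
Let $\mathcal S$ be the family of subsets of $\{1,\dots,\ell-1\}$ that are unions of at most $3d$ runs. Its size is $\ell^{O(d)}=e^{o(\ell)}$. A sequence $r_1,\dots,r_{\ell-1}$ \emph{passes with slack $\theta$} if
\[
\sum_{k\in S}\psi(r_k)\ge I_1|S|-\theta\quad\text{for all }S\in\mathcal S .
\]

\begin{proposition}[One Window]\label{prop:window}
For a sufficiently small fixed $\kappa$ and all large even $\ell\le M$, the following hold with probability at least $1-e^{-c\ell}$.
\begin{enumerate}
\item The sequence $(\eta_k)$ passes with slack $\kappa^2\ell$.
\item Every polynomial $h$ with $h'\in3\mathcal U$ for which $(\eta_k+h(t_k))$ passes with slack $3\kappa^2\ell$ satisfies $|h'|\le a/2$ on $[\ell/2,\ell/2+1]$.
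\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:window}. A slope error of $3a$ in the past thus becomes an error of about $a/2$ at the center of the window, so errors do not accumulate. We deliberately ask only for this coarse accuracy, because it can be maintained with a window of logarithmic length. The remaining uncertainty is small enough to remove by exhaustive search.

\begin{proposition}[Exhaustive Search]\label{prop:fine}
Let $L\ge\log K$ be a large integer and $m=L^5$. There are an algorithm with running time $e^{O(L)}$ and an event of probability at least $1-e^{-L}$ on which the following holds. Let $g$ be any entire function, real on $\R$, with $|g'|\le e^{\sqrt L}$ at all complex points within distance $3m$ of $[0,K]$. Given the $t_k$ and values within $L^{-3}$ of $g(t_k)+\eta_k$ modulo $1$, for $0\le k\le K+m$, the algorithm returns $\tilde g$ with
\[
\sup_{[0,K]}|\tilde g-g-c_g|\le CL^{-1/6}\quad\text{for some }c_g\in j_0^{-1}\Z .
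\]
\end{proposition}

The proof is in Appendix~\ref{app:fine}. Algorithm~\ref{alg} combines the two stages, with $C_*$ a large constant.

\begin{algorithm}[t]
\caption{Look-Ahead Recovery from Rest}\label{alg}
\begin{algorithmic}[1]
\Require $(t_k,y_k)$ for $-\Lambda\le k\le K+\Lambda$.
\Ensure $\tilde g\approx g$ on $[0,K]$, up to a constant.
\State Set $\ell=2\lceil C_*\log(KM)\rceil$. Set the slope estimate $x$ to zero on $[-\Lambda/2,0]$.
\For{$i=0,\dots,K+\Lambda/2-1$}
\State Set $\tau=i-\ell/2$. By linear programming, find $f\in\mathcal G$ with $|f-x|\le2a$ on $[\tau-\Lambda/4,\tau]$.\label{line:lp}
\State Find $u\in\mathcal N$ and $\alpha\in\{0,\frac1\ell,\dots,\frac{\ell-1}\ell\}$ such that
\[
r_k=y_{\tau+k}-\alpha-\int_\tau^{t_{\tau+k}}\!\big(f(t)+u(t-\tau)\big)dt
\]
passes with slack $2\kappa^2\ell$.\label{line:search}
\State Set $x(t)=f(t)+u(t-\tau)$ on $(i,i+1]$.
\EndFor
\State Find $f\in\mathcal G$ with $|f-x|\le2a$ on $[-\Lambda/2,K+\Lambda/2]$. Set $\Phi(t)=\int_0^tf$.\label{line:last}
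\State Apply Proposition~\ref{prop:fine}, with $L=4\ell$, to $y_k-\Phi(t_k)$. Return the result plus $\Phi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial-Time Recovery up to Capacity]\label{thm:main}
Fix $\nu\in(0,\frac12]$, a noise law $P$, and $0<R<I$ in model~\eqref{eq:model}. Let $M=\OF$ be sufficiently large, let $1\le K\le\exp(M^{1/6})$, and suppose
\[
\OF\ge\frac{\log\rho}{R}.
\]
Algorithm~\ref{alg} runs in time $(KM)^C$. With probability at least $1-1/(KM)$, simultaneously for all $g\in\mathcal B(M,\rho)$ that start from rest, its output satisfies
\[
\sup_{[0,K]}|\tilde g-g-c_g|\le C(\log M)^{-1/6}
\]
for some $c_g\in j_0^{-1}\Z$.
\end{theorem}

\begin{theorem}[Converse]\label{thm:converse}
Suppose $I<R<\infty$, $\rho=e^{RM}$ and $K\ge M^3$. For every decoder, of any running time, there is $g\in\mathcal B(M,\rho)$ starting from rest such that
\[
\Pr\Big\{\inf_{c'\in\R}\sup_{[0,K]}|\tilde g-g-c'|\le1\Big\}=o(1)\quad(M\to\infty).
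\]
\end{theorem}

The proofs are in Appendices~\ref{app:main} and~\ref{app:converse}.

\textbf{Comparisons with~\cite{Yan}:} At a fixed noise level, the sufficient rate falls from a power of $\rho$ to $\log\rho$, with the optimal constant, and the noise need not be bounded. The hypotheses differ, however. The guarantees of~\cite{Yan} are non-asymptotic and allow adversarial bounded noise, and their unfolding step uses neither a lead-in nor the sampling instants.

\subsection{Analysis under Quantization and Impulsive Noise}

\begin{corollary}
Fix $\epsilon>0$. In the setting of Theorem~\ref{thm:main}, the following rates suffice for large $\rho$, with recovery up to a multiple of $2\lambda$.
\begin{enumerate}
\item For noise uniform on $[-\rho_\eta\lambda,\rho_\eta\lambda]$ with $0<\rho_\eta<1$: $\OF\ge(1+\epsilon)\log\rho/\log(1/\rho_\eta)$.
\item For a uniform $b$-bit quantizer, $b\ge1$, with independent subtractive dither added before folding: $\OF\ge(1+\epsilon)(\log_2\rho)/b$.
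\item For either of these, or for Gaussian noise of any fixed variance, with each sample independently replaced by a uniform value with fixed probability less than one: $\OF\ge C\log\rho$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The first law is uniform on an arc of length $\rho_\eta$, so $I=\log(1/\rho_\eta)$. Subtractive dither produces this law with $\rho_\eta=2^{-b}$. In every case the first Fourier coefficient of $P$ is nonzero, so $I>0$ and $j_0=1$.
\end{IEEEproof}

\section{Recovery from a Cold Start}\label{sec:cold}

\subsection{Reduction from Learning With Errors}

We keep model~\eqref{eq:model} and the same record, but no longer assume that $g$ starts from rest.

Let $q=n^4$, and let $\mathbf s\in\Z^n$ have independent entries obtained by rounding $N(0,n^2)$. The problem $\mathrm{LWE}_n$ is to distinguish independent samples
\[
\big(\mathbf a,\ b=\langle\mathbf a,\mathbf s\rangle/q+\varepsilon\bmod1\big),\qquad\varepsilon\sim N(0,n^{-6}),
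\]
with $\mathbf a$ uniform in $(\Z/q\Z)^n$, from samples in which $b$ is uniform and independent of $\mathbf a$. The number of samples is limited only by the running time.

This is the usual normal form~\cite{ACPS}. An efficient solution would give efficient quantum algorithms for approximating worst-case lattice problems within polynomial factors~\cite{Regev,PRS}. We use two standard, unproved assumptions:
\begin{itemize}
\item[(P)] For each $A$ and all large $n$, no randomized circuit of size $n^A$ solves $\mathrm{LWE}_n$ with advantage $1/3$.
\item[(E)] The same holds for size $2^{c_0n}$, for some $c_0>0$.
\end{itemize}

\begin{theorem}[Hardness of Unfolding One Tone]\label{thm:hard}
Fix $\nu\in(0,\frac12]$ and $\sigma>0$, and let the noise be $N(0,\sigma^2)$. For large $\rho$, put
\[
n=\Big\lfloor\frac{\log\rho}{10\log\log\rho}\Big\rfloor,
\]
and let $2\le M\le K\le2^n$. Let $g(t)=\xi\cos(\pi t/M)$ with $\xi$ uniform on $[0,\rho/2]$. Suppose that a decoder running in time $\mathcal T$ estimates $\xi$ within $\rho/\log^5\rho$ with probability at least $1/2$. Then $\mathrm{LWE}_n$ can be solved with advantage $1/2-o(1)$ in time $n^{O(1)}(\mathcal T+K+M^3)$.
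\end{theorem}

The proof is in Appendix~\ref{app:hard}. It writes the vectors $\mathbf a$ into the fine digits of the sampling instants. Note that recovering $g$ up to a constant determines $\xi=(g(0)-g(M))/2$.

\subsection{Consequences for the Oversampling Factor}

Say that a decoder \emph{achieves a cold start} if, for each $g\in\mathcal B(M,\rho)$, it recovers $g$ on $[0,K]$ within error $1$, up to a constant, with probability at least $1/2$.

\begin{corollary}[Computational Gap]\label{cor:gap}
Fix $\nu\in(0,\frac12]$, $A\ge1$, and Gaussian noise of positive variance. Let $M=\OF\ge2$ and $M\le K\le M^A$, and let $\rho$ be large.
\begin{enumerate}
\item If $\log^{11}\rho\le\OF\le\rho$, a cold start is achievable in time $\exp(O(\log^2\rho))$.
\item Under (P), no decoder with running time $M^A$ achieves a cold start when $\OF\le\log^A\rho$.
\item Under (E), a decoder with running time $M^A$ that achieves a cold start must have
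\[
\OF\ge\rho^{\,c/\log\log\rho},
\]
where $c>0$ depends on $A$ and $c_0$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For the first claim, take $L=\lceil\log^2\rho\rceil$, so that $L\ge\log K$ and $L^5\le M$. Bernstein's inequality gives $|g'(z)|\le(\pi\rho/2M)e^{3\pi}\le e^{\sqrt L}$ for $|\operatorname{Im}z|\le3M$. Proposition~\ref{prop:fine} therefore applies.

For the other claims, Theorem~\ref{thm:hard} gives a distinguisher of size $(nM)^{O(A)}$ whenever $M^A\le2^n$. This contradicts (P) if $M\le\log^A\rho$. It contradicts (E) if $M\le2^{c'n}$ for a sufficiently small $c'>0$.
\end{IEEEproof}

For example, let $\OF=\log^{11}\rho$ and $K=\OF^3$. The data then determine the signal with or without a lead-in. With the lead-in, it can be found in polynomial time. Without it, under (P), it cannot.

\section{Conclusion and Future Work}\label{sec:con}

\subsubsection*{Summary of the results}
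With known random jitter and i.i.d.\ noise, the trade-off between computation and sampling rate depends on initialization. From rest, polynomial time costs nothing in the leading term of the rate. From a cold start under Gaussian noise, and assuming (E), it forces a rate of at least $\rho^{c/\log\log\rho}$. Jitter drives both results: it exposes wrong continuations, and it allows an LWE instance to be embedded in the record.

\subsubsection*{Limitations and future work}
The results are asymptotic, and no experiments are reported. The exponent in our running-time bound is large and grows as $R$ approaches $I$. The decoder needs time stamps accurate enough to evaluate a signal of slope $\rho/M$. The noise must be independent of the signal, which excludes distortions tied to the folding instants. Neither Theorem~\ref{thm:main} nor Theorem~\ref{thm:hard} covers the uniform grid $\nu=0$, and we leave both questions open there.

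\appendices

\section{Classical Inequalities}\label{app:tools}

\textbf{(A1) Remez inequalities}~\cite{Erdelyi}. There is an absolute $C$ with the following property. If a polynomial of degree at most $N$ is bounded by $1$ on $[-1,1]$ outside a set of measure $\delta\le1$, then it is bounded by $e^{CN\sqrt\delta}$ on $[-1,1]$ and by $e^{CN\delta}$ on $[-\frac12,\frac12]$.

\textbf{(A2) Coppersmith--Rivlin inequality}~\cite{CR}. If a polynomial of degree at most $C_0\sqrt\ell$ is bounded by $1$ at $0,1,\dots,\ell$, and $\ell$ is large, then it is bounded on $[0,\ell]$ by a constant depending only on $C_0$.

\textbf{(A3) Kusmin--Landau inequality}~\cite{GK}. If $H'$ is continuous and monotone on an interval $J$, and $0<\theta\le|H'|\le\frac12$ there, then $|\sum_{k\in J\cap\Z}\ee(H(k))|\le C/\theta$.

\textbf{(A4) Donsker--Varadhan formula}~\cite{DE}. The quantity $I$ is the supremum of $\E\psi(\eta_0)-\log\int_0^1e^\psi$ over continuous $\psi$ on $\R/\Z$. By uniform approximation, piecewise linear functions with rational data suffice.

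We also use the following elementary fact.

\begin{lemma}[Jitter Spreads a Steep Function]\label{lem:spread}
If $h$ is a polynomial, $h'$ is monotone on the cell of $k$, and $|h'|\ge\theta>0$ there, then $h(t_k)\bmod1$ has density at most $1+1/(2\nu\theta)$.
\end{lemma}
\begin{IEEEproof}
The density of $h(t_k)$ is monotone on an interval and is at most $1/(2\nu\theta)$. The sum of such a function over a translate of $\Z$ is at most its integral plus its supremum.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:window}}\label{app:window}

In this appendix, the constants $C,C_1,C_2,\dots$ do not depend on $\kappa$. Terms $o(\ell)$ refer to $\ell\to\infty$ with $\kappa$ fixed.

By \eqref{eq:score}, some $\theta>0$ satisfies $\E e^{-\theta(\psi(\eta_0)-I_1)}\le1$. Markov's inequality shows that the first claim fails with probability at most $|\mathcal S|e^{-\theta\kappa^2\ell}$. It remains to prove the second.

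\emph{Steep cells.} For $u\in V$, call $k\in\{1,\dots,\ell-1\}$ \emph{steep} if $u$ is monotone and $|u|>\ell$ throughout its cell. For an interval $J\subset[0,\ell]$, let $S_J(u)$ be the set of steep indices whose cells lie in $J$.

If $u$ is nonconstant, the points where $|u|=\ell$ or $u'$ changes sign cut $[0,\ell]$ into at most $3d$ intervals. The steep cells in each interval form a run, so $S_J(u)\in\mathcal S$. A cell that meets $\{|u|>\ell\}$ but is not steep contains a cut point. Consequently,
\begin{equation}\label{eq:meas}
\operatorname{meas}\{t\in J:|u(t)|>\ell\}\le|S_J(u)|+Cd,
\end{equation}
and $\{k\in J\cap\Z:|u(k)|>\ell\}$ consists of $S_J(u)$ and at most $Cd$ further indices. These statements are immediate for constant $u$.

\emph{A union bound.} Fix $J$ and $S\in\mathcal S$. Let $\mathcal W$ be a deterministic set of polynomials $u\in V$ with $S_J(u)=S$. Suppose that it is covered by $e^H$ sets of diameter at most $\ell^{-2}$ on $J$. We claim that
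\begin{multline}\label{eq:union}
\Pr\{\exists h:\ h'\in\mathcal W,\ (\eta_k+h(t_k))\text{ passes with slack }3\kappa^2\ell\}\\
\le\exp\big(H-I_1|S|+3\kappa^2\ell+o(\ell)\big).
\end{multline}

Choose one element of $\mathcal W$ in each covering set that meets it. Take its $\ell$ antiderivatives whose values at the left end of $J$ are $0,1/\ell,\dots,(\ell-1)/\ell$. Any $h$ with $h'\in\mathcal W$ is within $2/\ell$ modulo $1$, on $J$, of one of these functions $h_0$. Replacing $h$ by $h_0$ changes the score on $S$ by $O(1)$. By independence, Lemma~\ref{lem:spread} and \eqref{eq:score},
\[
\E\exp\sum_{k\in S}\psi(\eta_k+h_0(t_k))\le\Big(1+\frac1{2\nu\ell}\Big)^{\ell}\le C.
\]
Markov's inequality and a union bound give \eqref{eq:union}.

\emph{Step 1: the whole window.} Take $J=[0,\ell]$ and $\mathcal W=\{u\in3\mathcal U:S_J(u)=S\}$. Given $S$, there are $e^{o(\ell)}$ possibilities for $E=\{k:|u(k)|>\ell\}$, each of size at most $|S|+Cd$. By \eqref{eq:cover}, we may take
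\[
H=R_1|S|+C_0\kappa\ell+o(\ell).
\]
Put $C_1=(C_0+4)/(I_1-R_1)$ and sum \eqref{eq:union} over all $S$ with $|S|\ge C_1\kappa\ell$. Outside an event of probability $e^{-\kappa\ell+o(\ell)}$, every passing $h$ with $u=h'\in3\mathcal U$ has $|S_J(u)|<C_1\kappa\ell$. For small $\kappa$, \eqref{eq:meas} and the second bound in (A1) give
\begin{equation}\label{eq:step1}
|u|\le\ell e^{C\kappa d}\le e^{C_2\kappa\sqrt\ell}\quad\text{on }[\ell/4,3\ell/4].
\end{equation}

This may exceed $a$. A second application on a shorter interval replaces $\kappa$ by $\kappa^2$ in the exponent.

\emph{Step 2: the center.} Take $J=[\ell/2-\kappa\ell,\ell/2+\kappa\ell]$, and consider the deterministic set of all $u\in V$ satisfying \eqref{eq:step1}. By the Bernstein--Walsh inequality, a polynomial of degree at most $d$ bounded by $1$ on $[-1,1]$ is bounded at $w\in\mathbb C$ by $(|w|+\sqrt{1+|w|^2})^d\le e^{d|w|}$. Hence
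\[
|u(z)|\le e^{C_3\kappa\sqrt\ell}\quad\text{for }|z-\ell/2|\le e\kappa\ell .
\]

Let $\tilde u$ be the Taylor polynomial of $u$ at $\ell/2$ of degree less than $d_1=\lceil(C_3+1)\kappa\sqrt\ell\rceil$. Cauchy's estimates give $|u-\tilde u|\le2e^{-\kappa\sqrt\ell}$ on $J$. They also bound the coefficients of $\tilde u$, in the variable $(t-\ell/2)/(\kappa\ell)$, by $e^{C_3\kappa\sqrt\ell}$. Rounding these coefficients to multiples of $\ell^{-3}$ gives a cover with
\[
H\le d_1\big(C_3\kappa\sqrt\ell+C\log\ell\big)\le C_4\kappa^2\ell .
\]

Sum \eqref{eq:union} over all $S$ with $I_1|S|\ge(C_4+4)\kappa^2\ell$. Outside an event of probability $e^{-\kappa^2\ell+o(\ell)}$, every passing $h$ whose derivative satisfies \eqref{eq:step1} has $|S_J(u)|\le C\kappa^2\ell$. By \eqref{eq:meas}, $|\tilde u|\le\ell+1$ on all but a fraction $C\kappa$ of $J$. On the middle half of $J$, (A1) now gives
\[
|u|\le1+(\ell+1)e^{C\kappa d_1}\le1+(\ell+1)e^{C_5\kappa^2\sqrt\ell}.
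\]

Fix $\kappa$ so small that $C_5\kappa\le\frac12$ and both uses of (A1) are valid. For large $\ell$, the last bound is at most $a/2$, and the middle half of $J$ contains $[\ell/2,\ell/2+1]$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:fine}}\label{app:fine}

We treat the windows $[\tau,\tau+m]$, $\tau=0,\dots,K$, separately. Translate one of them to $[0,m]$ and put $N=\lceil2\sqrt L\rceil$.

\emph{The search.} Let $\mathcal Q$ be the set of polynomials in $t/m$ of degree at most $N$ whose coefficients lie in $L^{-4}\Z$ and have modulus at most $e^{2\sqrt L}$. It has $e^{O(L)}$ elements. For $i\ge1$, the $i$th Taylor coefficient of $g$ in this variable is at most $3me^{\sqrt L}3^{-i}$ in modulus. So some $p_0\in\mathcal Q$ is within $CL^{-3}$ of $g-\lfloor g(0)\rfloor$ on $[0,m]$.

The algorithm selects $p\in\mathcal Q$ maximizing
\[
\operatorname{Re}\frac{\sum_{k=1}^{m-1}\ee\big(j_0(y_k-p(t_k))\big)}{(m-1)\,\E\,\ee(j_0\eta_0)} .
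\]
Up to $O(L^{-3})$, we may replace $y_k-p(t_k)$ by $\eta_k+h(t_k)$, where $h=p_0-p$. The resulting statistic has mean $\frac1{m-1}\sum_k\E\cos(2\pi j_0h(t_k))$ for each fixed $h$.

By Hoeffding's inequality, with probability at least $1-e^{-3L}$, the statistic is within $C\sqrt{L/m}=CL^{-2}$ of its mean for all $h\in\mathcal Q-\mathcal Q$. This event does not involve $g$. Comparing the maximizer with $p_0$, we find that $H=j_0(p_0-p)$ satisfies
\begin{equation}\label{eq:deficit}
\sum_{k=1}^{m-1}\Big(1-\frac1{2\nu}\int_{-\nu}^{\nu}\cos\big(2\pi H(k+\mu)\big)d\mu\Big)\le CmL^{-2}.
\end{equation}
Every term of this sum is nonnegative.

\emph{The slope of $H$ is small.} Let $\theta=N^3/m$. Cut $[0,m]$ into $O(N)$ intervals on each of which $H'$ is monotone and $|H'|$ stays in one of $[0,\theta]$, $[\theta,\frac12]$ or $[\frac12,\infty)$.

On an interval of the third kind, Lemma~\ref{lem:spread} bounds the wrapped density by $1+1/\nu$. Each whole cell therefore contributes at least $c$ to \eqref{eq:deficit}. On an interval of the second kind, apply (A3) for each fixed $\mu$. The whole cells contribute at least their number minus $C/\theta$. It follows that
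\[
\operatorname{meas}\{t\in[0,m]:|H'|>\theta\}\le C(mL^{-2}+N/\theta)\le Cm/N^2 .
\]
The first bound in (A1) gives $|H'|\le C\theta$ on all of $[0,m]$.

\emph{$H$ is nearly an integer.} Suppose $\operatorname{dist}(H(t),\Z)=\delta\ge L^{-1/6}$ at some point of $[0,m]$. The distance then exceeds $\delta/2$ on at least $c\delta/\theta$ whole cells. Now \eqref{eq:deficit} gives
\[
\delta^3\le C\theta mL^{-2}=CN^3L^{-2}\le CL^{-1/2}.
\]
By continuity, $H$ is within $CL^{-1/6}$ of a single integer throughout the window. Hence $p-g$ is within $CL^{-1/6}$ of a constant in $j_0^{-1}\Z$.

This holds in all windows with probability at least $1-(K+1)e^{-3L}\ge1-e^{-L}$. Consecutive windows overlap, so rounding the difference of their outputs to $j_0^{-1}\Z$ aligns the constants exactly. The total time is $e^{O(L)}$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We have $\ell\to\infty$ and $\ell\le CM^{1/6}$. Choose $C_*\ge1$ so large that, with probability at least $1-1/(KM)$, the event of Proposition~\ref{prop:window} holds in every window used, and so does the event of Proposition~\ref{prop:fine}. These events involve only the noise and the jitter. The rest of the argument is deterministic, so the dependence between overlapping windows plays no role.

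Let $G$ be given by Lemma~\ref{lem:model}. We prove by induction that, before step $i$,
\begin{equation}\label{eq:inv}
|x-G'|\le a\quad\text{on }[-\Lambda/2,i].
\end{equation}

\emph{Initialization.} Since $g$ starts from rest, $|G|\le1$ on $[-\Lambda,0]$. Lemma~\ref{lem:growth} and Cauchy's estimate on unit discs give $|G'|\le C\le a$ on $[-\Lambda/2,0]$.

\emph{The linear programs.} On each unit interval concerned, impose $|f-x|\le3a/2$ on a mesh of spacing at most $M^{-3}$. By \eqref{eq:inv}, $G'$ is feasible with slack. On a unit interval, $f-x$ is an admissible function minus a polynomial of degree less than $d$. By Taylor's theorem, it is within $1$ of a polynomial of degree at most $M$. Markov's derivative inequality then gives $|f-x|\le2a$ on the whole interval. Thus lines~\ref{line:lp} and~\ref{line:last} reduce to feasible linear programs of polynomial size.

\emph{The induction step.} The function $v(t)=(G'-f)(\tau+t)$ is admissible, and $|v|\le3a$ on $[-\Lambda/4,0]$. Let $u_0\in\mathcal U$ be given by Lemma~\ref{lem:count}. For a candidate $(u,\alpha)$, define $h$ by
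\[
h'=u_0-u\in3\mathcal U,\qquad h(0)=G(\tau)-\alpha .
\]
Then, modulo $1$,
\[
r_k=\eta_{\tau+k}+h(t_{\tau+k}-\tau)+O(\ell e^{-\sqrt\ell}+e^{-M}).
\]
The last term changes each score by $o(1)$.

Some candidate has $h$ within $2/\ell$ of an integer on $[0,\ell]$. It passes, by the first part of Proposition~\ref{prop:window}, so line~\ref{line:search} succeeds. By the second part, every passing candidate has $|u_0-u|\le a/2$ on $[\ell/2,\ell/2+1]$. Therefore $|x-G'|\le a/2+e^{-\sqrt\ell}\le a$ on $(i,i+1]$, which extends \eqref{eq:inv}.

\emph{The last stage.} The function $(G-\Phi)'$ is admissible and is bounded by $3a$ on $[-\Lambda/2,K+\Lambda/2]$. By the second part of Lemma~\ref{lem:growth}, it is bounded by $Ca\le e^{\sqrt L}$ within distance $M$ of $[0,K]$. Also $3L^5\le M$, $L\ge\log K$ and $e^{-M}\le L^{-3}$. Proposition~\ref{prop:fine} applies to $G-\Phi$ and gives the stated error.

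Each search takes time $e^{O(\ell)}(KM)^{O(1)}$, and there are $O(K+\Lambda)$ of them. Off the good event, the algorithm stops as soon as a search or linear program fails. The running time is therefore always at most $(KM)^C$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Choose $\gamma\in(0,1)$ with $(1-\gamma)R>I+\gamma$. Put $M'=M/(1-\gamma)$ and define $\varphi$ by \eqref{eq:kernel}. Let $\mathcal C$ consist of the signals
\[
g(t)=\sum_{i:\ \Lambda\le iM'\le K}b_i\,\frac{\sin\pi(t/M'-i)}{\pi(t/M'-i)}\,\varphi(t-iM'),
\]
with $b_i\in5\Z$ and $|b_i|\le\rho/M^2$. Their spectra lie in $[-\pi/M,\pi/M]$. The sum $\sum_i\varphi(t-iM')$ is at most $CM$ everywhere, and at most $CM(\beta\Lambda)^{2-2\lceil M\rceil}$ for $t\le0$. Hence these signals belong to $\mathcal B(M,\rho)$ and start from rest. Moreover,
\[
\log|\mathcal C|=\big((1-\gamma)R-o(1)\big)K .
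\]

Since $g(0)=0$ and $g(iM')=b_i$, no output is successful for two signals in $\mathcal C$. Condition on the sampling instants and on any randomness of the decoder. The success sets are then disjoint subsets of a torus of volume one and dimension $K'=K+2\Lambda+1=(1+o(1))K$.

As $I<\infty$, the noise has a density $p$. The success probability, averaged over $\mathcal C$, is at most
\[
\Pr\Big\{\sum_k\log p(\eta_k)>K'(I+\gamma)\Big\}+\frac{e^{K'(I+\gamma)}}{|\mathcal C|}.
\]
The first term tends to zero by the law of large numbers, and the second by the choice of $\gamma$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

With probability $1-o(1)$ we have $\|\mathbf s\|_2\le n^2$. Fix such a secret and put $D=\sum_{i=1}^ns_iq^{i-1}$, so that $|D|\le q^n\le\rho^{0.4}$. We convert one LWE sample into each modulo sample. At most $2^{4n}=\rho^{o(1)}$ samples make up a record.

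\emph{Step 1: reduction to one dimension.} Given $(\mathbf a,b)$, draw $z_{n+1}$ uniformly from $\R/\Z$. For $i=n,\dots,1$, draw $w_i$ from the coset $(\Z-z_{i+1})/q$ with probabilities proportional to $\exp(-n^6w_i^2/2)$, and set
\[
z_i=a_i/q-w_i\pmod1 .
\]
Then $qz_i=z_{i+1}$. Since $a_i$ is uniform, $z_i$ is uniform among the $q$ preimages of $z_{i+1}$, whatever the values of $w_i$ and the earlier variables.

It follows that $x=z_1$ is uniform and $z_i=q^{i-1}x$. Conditionally on $x$, the $w_i$ are independent, with the stated discrete Gaussian laws. Also,
\[
b=Dx+\langle\mathbf w,\mathbf s\rangle+\varepsilon\pmod1 .
\]

Suppose for now that the integer $\|\mathbf s\|_2^2$ is known. Add to $b$ an independent Gaussian of variance $\sigma^2-n^{-6}(1+\|\mathbf s\|_2^2)$, and call the result $b'$. Poisson summation gives, for $|\omega|\le q/2$,
\[
\E[\ee(\omega w_i)\mid x]=e^{-2\pi^2\omega^2/n^6}+O(e^{-\pi^2n^2/2}).
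\]
For $|j|\le n$ we have $|js_i|\le q/2$. The $j$th Fourier coefficient of the law of $b'-Dx$, given $x$, is thus $e^{-2\pi^2\sigma^2j^2}+O(e^{-cn^2})$. For $|j|>n$, its continuous Gaussian part bounds the coefficient by $e^{-\pi^2\sigma^2j^2}$. Summing over $j$, the pair $(x,b')$ is within $O(e^{-cn^2})$ in total variation of
\[
(x,\ Dx+\eta\bmod1),\qquad\eta\sim N(0,\sigma^2)\text{ independent of }x .
\]

\emph{Step 2: writing $x$ into a sampling instant.} Let $\Theta(t)=\sqrt\rho\cos(\pi t/M)$ and $\zeta=\rho^{-1/8}$. Cut the line at the points of $M\Z$ and at the points where $\Theta$ is an integer. For the $k$th sample, call a piece \emph{regular} if it lies in $[k-\nu,k+\nu]$ and has distance at least $\zeta$ from $M\Z$. The function $\Theta$ maps a regular piece monotonically onto an interval between consecutive integers.

Draw $t$ uniformly from $[k-\nu,k+\nu]$. If its piece is not regular, abort the trial. Otherwise let $t_k$ be the point of that piece with $\Theta(t_k)=x$ modulo $1$.

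At distance at least $\zeta/2$ from $M\Z$,
\[
|\Theta'|\ge c\sqrt\rho\,\zeta/M^2,\qquad|\Theta''/\Theta'|\le C/\zeta .
\]
A piece containing a point at distance at least $\zeta$ from $M\Z$ therefore has length at most $CM^2\rho^{-3/8}=o(\zeta)$. So the probability of aborting is $O(\zeta)$. On a regular piece, $\log|\Theta'|$ varies by at most $CM^2\rho^{-1/4}=o(\zeta)$. Since $x$ is uniform, $t_k$ is within $O(\zeta)$ in total variation of the uniform law on $[k-\nu,k+\nu]$.

\emph{Step 3: the distinguisher.} Draw $\xi_0$ uniformly from $[0,\rho/2]$. Give the decoder the instants $t_k$ and the values
\[
y_k=b'_k+\xi_0\cos(\pi t_k/M)\pmod1 .
\]
The trial succeeds if the decoder's estimate is within $2\rho/\log^5\rho$ of $\xi_0$. Run one trial, with fresh samples, for each guess of $\|\mathbf s\|_2^2$ in $\{0,\dots,n^4\}$. Accept if any trial succeeds.

Suppose the samples are LWE samples and the guess is correct. Since $D$ is an integer, $Dx_k=D\Theta(t_k)$ modulo $1$. Summing the errors of Steps 1 and 2 over the record, the data are within $o(1)$ in total variation of model~\eqref{eq:model} for the tone of amplitude
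\[
\xi=\xi_0+D\sqrt\rho .
\]
As $|D|\sqrt\rho\le\rho^{0.9}$, the law of $\xi$ is within $o(1)$ of uniform on $[0,\rho/2]$, and $|\xi-\xi_0|\le\rho/\log^5\rho$. This trial succeeds with probability at least $1/2-o(1)$.

If the samples are uniform, the data are independent of $\xi_0$. Each trial then succeeds with probability $O(\log^{-5}\rho)$, so the acceptance probability is $O(n^4\log^{-5}\rho)=o(1)$.

Each sample is converted in time $n^{O(1)}$, using one-dimensional Gaussian sampling and inversion of the cosine. Working to $n^{O(1)}$ bits changes the law of the decoder's input by $o(1)$. This gives the stated advantage and running time. \hfill$\blacksquare$

\end{document}
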